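\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\def\dbE{\mathbb{E}}
\def\dbF{\mathbb{F}}
\def\dbH{\mathbb{H}}
\def\dbL{\mathbb{L}}
\def\dbP{\mathbb{P}}
\def\dbR{\mathbb{R}}
\def\dbV{\mathbb{V}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\e{\varepsilon}
\def\si{\sigma}
\def\th{\theta}
\def\vt{\vartheta}
\def\pa{\partial}
\def\1{{\bf 1}}

\begin{document}

\title{\bf The Kyle-Back Game with Bounded Trading Rates and Convex Costs Always Has a Value but May Have No Equilibrium}
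\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the existence problem for the continuous time Kyle-Back game with a trading cost. Qiao and Zhang characterized the equilibria of this game by a forward backward SDE and solved it for small time duration. We prove two results for arbitrary duration. First, if the trading rates are bounded and the cost is convex, then for every prior with a finite mean the game has approximate equilibria of any accuracy in which the price is exactly rational. Thus its set value is never empty. The cost may be nonsmooth and path dependent. Second, a true equilibrium need not exist. We construct a game with two asset values and a deterministic, time dependent, uniformly convex cost which satisfies the standing assumptions of Qiao and Zhang and has no equilibrium, Markovian or not. This game does have an equilibrium once public randomization is allowed. In every such equilibrium the market maker's belief is governed by a sticky Brownian motion, and so the price cannot be a functional of the order flow.
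\end{abstract}

\bigskip
\noindent{\bf Keywords.} Kyle-Back model, insider trading, forward backward SDE, set value, nonexistence of equilibrium, sticky Brownian motion

\bigskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A27, 91G15, 60H10

\section{Introduction}

In the model of Kyle \cite{Kyle} and Back \cite{Back}, an {\it insider} who knows the value of an asset hides his orders among those of {\it noise traders}. A competitive {\it market maker} sees only the total order and quotes the conditional expectation of the value. The known equilibria in continuous time mostly come from an ansatz which reduces the game to a PDE, a Markov bridge, or an optimal transport problem. See for example Back-Cocquemas-Ekren-Lioui \cite{BCEL}, Bose-Ekren \cite{BE}, \c{C}etin-Danilova \cite{CD}, and Cho \cite{Cho}. Such a reduction is still available when the insider pays a quadratic cost, see \c{C}etin \cite{Cetin} and Acciaio-\c{C}etin \cite{AC}. None is known for a general cost.

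Qiao-Zhang \cite{QZ} treated general costs by putting the game in weak formulation. For finitely many asset values, they identified the equilibria with the solutions of a coupled forward backward SDE (FBSDE, for short), and proved existence and uniqueness when the duration $T$ is small. Following Feinstein-Rudloff-Zhang \cite{FRZ}, they also introduced the set value $\dbV$, which consists of the limits of the insider's values along approximate equilibria. The game is said to have a value if $\dbV\neq\emptyset$. Two questions are left for general $T$: does the game have a value, and does it have an equilibrium? The usual FBSDE methods do not apply, because the forward diffusion is degenerate and depends on the martingale integrand of the backward equation. We show that the first answer is yes and the second is no.

Our first result, Theorem \ref{thm-value}, states that $\dbV\ne\emptyset$ for every $T$ and every prior with a finite mean, provided that the trading rates are bounded and the cost is convex. Apart from the integrability conditions of \cite{QZ}, the cost only needs to be lower semicontinuous in the rate and measurable in the time and the order path. In the approximate equilibria we construct, the price is exactly rational. The best response map acts on adapted processes, where there is no compactness, so we solve the FBSDE on a binary tree and embed the tree in the order flow by stopping times. The argument requires no regularity of the discrete solution.

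Our second result, Theorem \ref{thm-none}, shows that one cannot pass from approximate to true equilibria. We construct a game with two asset values and a bounded, deterministic, uniformly convex cost which has no equilibrium at all. It satisfies every hypothesis of \cite[Theorem 4.1]{QZ} other than the smallness of $T$. In the second half of this game the insider has to sell for liquidity reasons, so in the first half he benefits from a high price. Along a moving threshold, this benefit cancels the curvature of the cost. His equilibrium demand is then discontinuous in the price, although his best response is Lipschitz continuous. The resulting filtering equation is that of a sticky Brownian motion, which has no strong solution by a theorem of Chitashvili \cite{Chi}, see also Warren \cite{Warren}, Engelbert-Peskir \cite{EP}, and Bass \cite{Bass}. It does have a weak solution, and this gives an equilibrium with public randomization. The main work is to exclude every other equilibrium, including the path dependent ones. This is a uniqueness problem for a system whose linearization is singular on the threshold, and we solve it in Proposition \ref{prop-rigid}.

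We are not aware of an earlier example of this kind in the Kyle-Back model. The nonexistence result of Back-Cao-Willard \cite{BCW} concerns linear equilibria and is caused by competition among insiders with unbounded rates. In the discrete games of K\"uhn-Lorenz \cite{KL} the insider may have to randomize privately, which is of no use in our example. That public randomization can restore existence is known for discrete time games from Harris-Reny-Robson \cite{HRR}. For general FBSDEs, we refer to Fromm-Imkeller \cite{FI} for an unsolvable linear equation with singular linearization, to Antonelli-Ma \cite{AM} for weak solutions which are not strong, and to Ma-Yong \cite{MY} for approximate solvability. Random walk approximations of BSDEs are due to Briand-Delyon-M\'emin \cite{BDM} among others, and Geiss-Labart-Luoto \cite{GLL} combine them with the Skorokhod embedding.

Section \ref{sect-model} sets up the game. Section \ref{sect-value} proves the existence of the value, and Section \ref{sect-none} presents the game without equilibrium. Two technical lemmas are proved in the Appendix.

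\section{The Kyle-Back model}
\label{sect-model}

\subsection{The weak formulation}
We follow \cite[Section 2.2]{QZ}. The asset value $V$ has law $\mu$. The total order is a process $B$, which is a Brownian motion under a reference measure $\dbP$. The public filtration $\dbF$ is the augmented filtration $\dbF^B$ of $B$, unless stated otherwise. We write $\dbE_t:=\dbE[\,\cdot\,|\cF_t]$, and $\|\cdot\|_q$ for the norm of $L^q(\dbP)$. Let $\dbL^2$ be the space of progressively measurable processes which are square integrable on $[0,T]\times\Omega$.

The insider trades at a rate in $A:=[-K,K]$ and pays the running cost $f_t(\th)=f(t,B_{[0,t]},\th)$. The following is in force throughout.

\begin{assum}
\label{assum}
(i) $\int_\dbR|v|\mu(dv)<\infty$.

(ii) The cost $f$ takes values in $(-\infty,\infty]$, is progressively measurable, and is convex and lower semicontinuous in $\th\in A$. Moreover, for some constant $C_0$,
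\[
\dbE\int_0^T|f_t(0)|^2dt<\infty,\qquad f_t(\th)\ge f_t(0)-C_0|\th|.
\]
\end{assum}

Let $\cA'$ be the set of $A$-valued progressively measurable processes, and let $\cA$ be the set of jointly measurable families $\th=(\th^v)$ with $\th^v\in\cA'$. For $\th'\in\cA'$ set
\[
M^{\th'}_t:=\exp\Big(\int_0^t\th'_sdB_s-\frac12\int_0^t|\th'_s|^2ds\Big),\qquad d\dbP^{\th'}:=M^{\th'}_Td\dbP,
\]
with expectation $\dbE^{\th'}$. Each positive or negative moment of $M^{\th'}_t$ is bounded, uniformly in $t\le T$ and $\th'\in\cA'$. The insider's gain against a price $P\in\dbL^2$, and the rational price for $\th\in\cA$, are
\begin{equation}
\label{JP}
J(P;v,\th'):=\dbE^{\th'}\int_0^T\big[(v-P_t)\th'_t-f_t(\th'_t)\big]dt,\qquad
P^\th_t:=\frac{\int_\dbR vM^{\th^v}_t\mu(dv)}{\int_\dbR M^{\th^v}_t\mu(dv)}.
\end{equation}
By the inequalities of Jensen, H\"older and Minkowski, for each $q\ge1$,
\begin{equation}
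\label{Pbound}
\|P^\th_t\|_q\le\int_\dbR|v|\,\|M^{\th^v}_t\|_{2q}\,\mu(dv)\int_\dbR\|(M^{\th^v}_t)^{-1}\|_{2q}\,\mu(dv)\le C_q.
\end{equation}

\begin{defn}
\label{defn}
(i) A pair $(P,\th)\in\dbL^2\times\cA$ is an equilibrium if $P=P^\th$ and $\th^v$ maximizes $J(P;v,\cdot)$ over $\cA'$ for every $v\in{\rm Supp}(\mu)$.

(ii) It is an $\e$-equilibrium if
\[
\int_\dbR\Big[\sup_{\th'\in\cA'}J(P;v,\th')-J(P;v,\th^v)\Big]\mu(dv)\le\e,\qquad \dbE\int_0^T|P_t-P^\th_t|^2dt\le\e^2.
\]

(iii) The set value $\dbV$ consists of the measurable functions $U$ such that, for every $\e>0$, some $\e$-equilibrium $(P,\th)$ satisfies $\int_\dbR|U(v)-J(P;v,\th^v)|\mu(dv)\le\e$.

(iv) A weak equilibrium is a pair as in (i) on some filtered probability space satisfying the usual conditions, on which $B$ is an $\dbF$-Brownian motion. Here $\dbF$ may be larger than $\dbF^B$, and $\dbL^2$, $\cA'$, $\cA$ are defined with respect to $\dbF$.
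\end{defn}

Items (i)--(iii) are those of \cite{QZ}, and (iv) corresponds to the weak solutions in \cite[Remark 6.2]{QZ}. In (iv) the additional randomness is public. The insider may react to it, and $P^\th_t$ is still the conditional expectation of $V$ given $\cF_t$ under $d\dbP^{\th^v}\mu(dv)$.

\subsection{The insider's problem}
The Hamiltonian
\[
H_t(z):=\max_{\th\in A}\,[z\th-f_t(\th)]
\]
is convex and $K$-Lipschitz in $z$, and $H(0)\in\dbL^2$. If $f$ is strictly convex, then $H_t$ is $C^1$ and $\pa_zH_t(z)$ is the unique maximizer. If $f$ is bounded and uniformly convex, then $\pa_zH$ is also uniformly Lipschitz, and \cite[Assumption 3.1]{QZ} holds.

We recall two standard facts, which are valid for a general $\dbF$. Let $P,Z\in\dbL^2$ and $Y_0\in L^2(\cF_0)$, and let $N$ be a square integrable martingale orthogonal to $B$ with $N_0=0$. Put
\begin{equation}
\label{Yforward}
Y_t=Y_0-\int_0^tH_s(\hat Z_s)ds+\int_0^tZ_sdB_s+N_t,\qquad \hat Z:=v-P+Z.
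\end{equation}
Both $N$ and $\int Z(dB-\th'dt)$ are $\dbP^{\th'}$-martingales. Therefore, for any $\th'\in\cA'$,
\begin{equation}
\label{verify}
J(P;v,\th')=\dbE[Y_0]-\dbE^{\th'}[Y_T]-\dbE^{\th'}\int_0^T\big[H_t(\hat Z_t)-\hat Z_t\th'_t+f_t(\th'_t)\big]dt,
\end{equation}
and the last integrand is nonnegative. Next, given $(P,v)$, the Lipschitz BSDE \eqref{Yforward} with $Y_T=0$ has a unique solution $(Y,Z,N)$, see \cite[Section 5]{EPQ}. For strictly convex $f$, it follows from \eqref{verify} that
\begin{equation}
\label{best}
\th'\ \mbox{is optimal if and only if}\quad \th'_t=\pa_zH_t(\hat Z_t),\quad dt\times d\dbP\mbox{-a.e.}
\end{equation}

\section{Existence of the value over arbitrary time duration}
\label{sect-value}

\begin{thm}
\label{thm-value}
Let Assumption \ref{assum} hold and let $T>0$ be arbitrary. For every $\e>0$ there exists $\th\in\cA$ such that
\begin{equation}
\label{regret}
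\sup_{\th'\in\cA'}J(P^\th;v,\th')-J(P^\th;v,\th^v)\le\e(1+|v|)\qquad\mbox{for all }v\in\dbR.
\end{equation}
Moreover, $\dbV\neq\emptyset$.
\end{thm}

Adding $\e'\th^2$ to $f$ changes $J$ by at most $\e'K^2T$ and does not change $P^\th$. So in proving \eqref{regret} we may assume that $f$ is strictly convex. We let $B$ run on $[0,\infty)$ and set $H_t:=0$ for $t>T$. Let $\dbH$ be the set of convex $C^1$ functions $G:\dbR\to\dbR$ with $|G'|\le K$, and put
\[
\|G\|:=|G(0)|+\sup_z|G'(z)|.
\]
Since $G'$ has limits at $\pm\infty$, the set $\dbH$ is a closed convex subset of the separable Banach space $\dbR\times C([-\infty,\infty])$. We regard $H$ as an $\dbH$-valued process.

For $n\ge1$, let $h:=(T+1)/n$, $\tau_0:=0$, and
\begin{gather*}
\tau_{k+1}:=\inf\big\{t>\tau_k:|B_t-B_{\tau_k}|=\sqrt h\big\},\qquad \Delta_{k+1}:=\tau_{k+1}-\tau_k,\\
\xi_{k+1}:=B_{\tau_{k+1}}-B_{\tau_k},\qquad \cG_k:=\si(\xi_1,\dots,\xi_k).
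\end{gather*}
The pair $(\xi_{k+1},\Delta_{k+1})$ is independent of $\cF_{\tau_k}$. The law of $\Delta_{k+1}/h$ does not depend on $k$ or $n$; it has mean $1$ and moments of all orders. We call a process {\it $n$-simple} if it has the form $\phi=\sum_{k<n}\phi_k\1_{[\tau_k,\tau_{k+1})}$ with $\cG_k$-measurable $\phi_k$. For real valued $\phi$ we then have $\dbE\int_0^\infty\phi_tdt=h\sum_{k<n}\dbE[\phi_k]$. The next lemma is proved in the Appendix.

\begin{lem}
\label{lem-simple}
There exist $\dbH$-valued $n$-simple processes $H^n$ such that
\[
\delta_n^2:=\dbE\int_0^\infty\|H^n_t-H_t\|^2dt\longrightarrow0.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-value}]
There are four steps. The constants $C$ and the terms $o(1)$ below are uniform in $v$, and $C$ does not depend on $n$.

\medskip
\noindent{\bf Step 1.} We solve the FBSDE on the tree. Let $S=(S_k)_{k<n}$ be adapted to $(\cG_k)$. For each $v$, put $y^v_n:=0$ and define backward in $k$
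\begin{gather*}
z^v_k:=h^{-1}\dbE[y^v_{k+1}\xi_{k+1}|\cG_k],\qquad \hat z^v_k:=v-S_k+z^v_k,\\
y^v_k:=\dbE[y^v_{k+1}|\cG_k]+hH^n_k(\hat z^v_k),\qquad \vt^v_k:=\pa_zH^n_k(\hat z^v_k).
\end{gather*}
Then set
\[
m^v_k:=\exp\sum_{j<k}\Big(\vt^v_j\xi_{j+1}-\frac h2|\vt^v_j|^2\Big),\qquad
\Psi_k(S):=\frac{\int_\dbR v\,m^v_k\,\mu(dv)}{\int_\dbR m^v_k\,\mu(dv)}.
\]
For fixed $n$, the variables $m^v_k$ are continuous in $S$ and lie between two positive constants. Thus $\Psi$ is a continuous map of a finite dimensional space into a bounded subset of itself. By Brouwer's theorem it has a fixed point, which we denote by $S$ from now on.

Since $\dbE[e^{q\vt^v_j\xi_{j+1}}|\cG_j]\le e^{q^2K^2h/2}$, we have $\dbE[(m^v_k)^q]\le C_q$ for every real $q$. As in \eqref{Pbound}, this gives $\|S_k\|_q\le C_q$ for $q\ge1$. Because $\xi_{k+1}$ takes only two values,
\begin{equation}
\label{tree}
y^v_{k+1}=y^v_k-hH^n_k(\hat z^v_k)+z^v_k\xi_{k+1}.
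\end{equation}
Squaring this and using $|H^n_k(z)|\le|H^n_k(0)|+K|z|$, we get
\[
(1-Ch)\dbE|y^v_k|^2+\frac h2\dbE|z^v_k|^2\le\dbE|y^v_{k+1}|^2+Ch\,\dbE\big[|H^n_k(0)|^2+v^2+|S_k|^2\big].
\]
For large $n$, the discrete Gronwall inequality yields
\begin{equation}
\label{energy}
h\sum_{k<n}\dbE\big[|\hat z^v_k|^2+|H^n_k(\hat z^v_k)|^2\big]\le C(1+v^2).
\end{equation}

\noindent{\bf Step 2.} Let $S_t$, $Z^v_t$, $\vt^v_t$ be the $n$-simple processes built from $S_k$, $z^v_k$, $\vt^v_k$. Define
\begin{gather*}
\hat Z^v_t:=v-S_t+Z^v_t,\qquad \th^v_t:=\pa_zH_t(\hat Z^v_t),\\
Y^v_t:=y^v_0-\int_0^tH_s(\hat Z^v_s)ds+\int_0^tZ^v_sdB_s.
\end{gather*}
Then $\th\in\cA$. We show that it is nearly optimal against the price $S$. Summing \eqref{tree},
\[
Y^v_\infty=\sum_{k<n}H^n_k(\hat z^v_k)(h-\Delta_{k+1})+\int_0^{\bar\tau}(H^n_t-H_t)(\hat Z^v_t)dt,\qquad\bar\tau:=T\vee\tau_n.
\]
The sum has martingale increments, so by \eqref{energy} its $L^2$ norm is at most $C\sqrt h(1+|v|)$. Let $e_t:=\sup_z|\pa_zH^n_t(z)-\pa_zH_t(z)|\le2K$. The integral is bounded in absolute value by
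\[
\bar\tau^{1/2}\Big(\int_0^{\bar\tau}\|H^n_t-H_t\|^2dt\Big)^{1/2}+\Big(\int_0^{\bar\tau}e_t^2dt\Big)^{1/2}\Big(\int_0^{\bar\tau}|\hat Z^v_t|^2dt\Big)^{1/2}.
\]
Here $\|\bar\tau\|_4\le C$. The variable $\int_0^{\bar\tau}e_t^2dt$ tends to $0$ in $L^1$ and is bounded in $L^4$, so it tends to $0$ in $L^2$. H\"older's inequality and \eqref{energy} now give $\|Y^v_\infty\|_{4/3}\le o(1)(1+|v|)$. As $H$ vanishes after $T$, we have $Y^v_T=\dbE_T[Y^v_\infty]$. Hence
\[
\sup_{\th'\in\cA'}\big|\dbE^{\th'}[Y^v_T]\big|\le\sup_{\th'\in\cA'}\|M^{\th'}_T\|_4\|Y^v_\infty\|_{4/3}\le o(1)(1+|v|).
\]
The last term of \eqref{verify} vanishes for $\th'=\th^v$. Therefore
\begin{equation}
\label{regretS}
\sup_{\th'\in\cA'}J(S;v,\th')-J(S;v,\th^v)\le o(1)(1+|v|).
\end{equation}

\noindent{\bf Step 3.} We show that $P^\th-S\to0$ in $\dbL^2$. Write $M^v:=M^{\th^v}$, and let $m^v_t$ be the $n$-simple process built from $m^v_k$. Let $|\cdot|_q$ be the $L^q(dt\times d\dbP)$ norm on $\{t<T\wedge\tau_n\}$. For $t\in[\tau_k,\tau_{k+1})$ with $k<n$,
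\begin{align*}
\log\frac{M^v_t}{m^v_t}={}&\int_0^t(\th^v_s-\vt^v_s)dB_s-\frac12\int_0^t\big(|\th^v_s|^2-|\vt^v_s|^2\big)ds\\
&+\vt^v_k(B_t-B_{\tau_k})-\frac12|\vt^v_k|^2(t-\tau_k)-\frac12\sum_{j<k}|\vt^v_j|^2(\Delta_{j+1}-h).
\end{align*}
We have $|\th^v_t-\vt^v_t|\le e_t$ and $\dbE[\max_{k\le n}\Delta_k^2]\le Ch$. By Doob's inequality,
\[
|\log M^v-\log m^v|_2\le C(\delta_n+\sqrt h).
\]
Since $|M^v-m^v|\le(M^v+m^v)|\log M^v-\log m^v|$, it follows that $|M^v-m^v|_1=o(1)$. All moments of $M^v$ and $m^v$ are bounded, so also $|M^v-m^v|_6=o(1)$. The fixed point property reads $\int_\dbR(v-S_t)m^v_t\mu(dv)=0$. Thus, on $\{t<T\wedge\tau_n\}$,
\[
P^\th_t-S_t=\frac{\int_\dbR(v-S_t)(M^v_t-m^v_t)\mu(dv)}{\int_\dbR M^v_t\mu(dv)},
\]
and consequently
\[
|P^\th-S|_2\le\int_\dbR|v-S|_6\,|M^v-m^v|_6\,\mu(dv)\int_\dbR|(M^v)^{-1}|_6\,\mu(dv)=o(1).
\]
On the remaining set $\{\tau_n\le t\le T\}$ we have $S=0$. Its contribution tends to $0$ by \eqref{Pbound}, because $\tau_n\to T+1$ in probability. This proves the claim. Finally,
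\[
|J(P^\th;v,\th')-J(S;v,\th')|\le C\|P^\th-S\|_{\dbL^2}
\]
whenever one of the two gains is finite. Together with \eqref{regretS}, this gives \eqref{regret} for large $n$.

\medskip
\noindent{\bf Step 4.} We return to the original cost. Let $\th_j$ satisfy \eqref{regret} with $\e=1/j$, and put $U_j(v):=\sup_{\th'\in\cA'}J(P^{\th_j};v,\th')$. Each $U_j$ is $KT$-Lipschitz, and $|U_j(0)|\le C$ by \eqref{Pbound} and Assumption \ref{assum}. A subsequence converges locally uniformly to some $U$, and hence in $L^1(\mu)$ by dominated convergence. Since $\mu$ has a finite mean, \eqref{regret} shows that $U\in\dbV$.
\end{proof}

\begin{rem}
(i) The price in \eqref{regret} is exactly rational. So the conclusion does not depend on how the pricing error is measured in Definition \ref{defn} (ii).

(ii) Suppose in addition that the conditions of \cite[Theorem 6.1]{QZ} hold. That theorem identifies $\dbV$ with the zero level set of the value function of an auxiliary control problem. Theorem \ref{thm-value} says that this function has a zero for every prior and every $T$.
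\end{rem}

\section{A game without equilibrium}
\label{sect-none}

In this section
\begin{equation}
\label{binary}
T=2,\qquad A=[-1,1],\qquad \mu(\{1\})=p,\quad\mu(\{0\})=1-p.
\end{equation}

\begin{thm}
\label{thm-none}
For any $\bar p\in(0,1)$, there exists a deterministic cost $f(t,\th)$ which is nonnegative, bounded, uniformly convex in $\th$, and satisfies Assumption \ref{assum}, such that the following holds under \eqref{binary} for every $p\in(0,\bar p]$.

(i) The game has no equilibrium.

(ii) The game has a weak equilibrium. All weak equilibria give the insider the same value, and this value belongs to $\dbV$.
\end{thm}

\subsection{The cost function}
Let $\pi(x):=e^x/(1+e^x)$. Fix $L\ge1$ with $\pi(L)\ge\bar p$, and put, for $t\in[0,1]$,
\[
b(t):=L+t,\qquad\alpha(t):=1-\pi(b(t)),\qquad g(t,x):=\pi(b(t))-\pi(x).
\]
With $\kappa:=\frac14\pi'(L+2)$ we have
\begin{equation}
\label{kappa}
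4\kappa<\alpha(t)<\tfrac12,\qquad|g(t,x)|\ge4\kappa\big(1\wedge|x-b(t)|\big).
\end{equation}
Fix a smooth nonincreasing function $\chi$ on $[0,1]$ which equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, and vanishes at $1$. For a small $\eta>0$, let
\[
\si(t):=\eta\sqrt{\chi(t)},\qquad\si^*(t,x):=\si(t)\1_{\{x<b(t)\}}.
\]
The variable $x$ stands for the log odds of $\{V=1\}$, and $\si^*$ will be the trading rate of type $1$. In the rest of this section, constants depend only on $L$. In particular they do not depend on $\eta$.

The next lemma provides the candidate value functions of the two types. We postpone its proof to the Appendix.

\begin{lem}
\label{lem-u}
There exist $\gamma,C>0$ such that, for all small $\eta$, there are bounded functions $u^0,u^1\in C^1([0,1]\times\dbR)$ with $u^i(1,x)=\pi(x)-i-\frac12$ and the following properties.

(i) $\pa_xu^i$ is Lipschitz in $x$. For $t<1$, $\pa_{xx}u^i$ is continuous off the lines $x=b(t)$ and $x=b(1)$, on which we set it to $0$. Moreover,
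\[
|\pa_tu^i|+|\pa_{xx}u^i|\le C,\qquad|\pa_xu^i-\pi'|\le C\sqrt\eta.
\]

(ii) Let $\Gamma^0:=\pa_{xx}u^0-\pa_xu^0$, $\Gamma^1:=\pa_{xx}u^1$, and $c(t):=\pa_xu^1(t,b(t))$. Then, for $t<1$,
\begin{equation}
\label{PDE}
\pa_tu^0+\tfrac12|\si^*|^2\Gamma^0=0,\qquad\pa_tu^1+\si^*g+\tfrac12|\si^*|^2\big(\Gamma^1+\pa_xu^1-c\big)=0.
\end{equation}

(iii) If $x<b(t)$, then $\si^2|\Gamma^i|\le C(b(t)-x)$. If $0<x-b(t)\le1$ and $x\ne b(1)$, then $\Gamma^1\le-\gamma$.
\end{lem}

By (i) and \eqref{kappa} we have $|\pa_xu^1-c|\le C|g|$. So we may take $\eta$ small enough that
\begin{equation}
\label{small}
\eta\le\kappa,\qquad|\pa_xu^i|\le\tfrac13,\qquad c\ge2\kappa,\qquad\si|\pa_xu^1-c|\le\tfrac12|g|.
\end{equation}
One more smallness condition on $\eta$ is imposed in \eqref{Phi} below. We now define
\begin{equation}
\label{cost}
f(t,\th):=\begin{cases}
\alpha(t)\th+\frac12c(t)\th^2+3\,{\rm dist}\big(\th,[0,\si(t)]\big),&0\le t<1,\\[2pt]
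\frac12(\th+2)^2,&1\le t\le2.
\end{cases}
\end{equation}
This cost has the properties listed in Theorem \ref{thm-none}. In the first period it is linear-quadratic, with a surcharge on selling and on fast buying. In the second period it penalizes the insider for falling behind a selling program. We extend the value functions by
\[
u^i(t,x):=(2-t)\big(\pi(x)-i-\tfrac12\big),\qquad1\le t\le2.
\]

\begin{rem}
Here is the reason for this choice. Both types will sell one unit during $[1,2]$, so they gain from a high price at time $1$, as in the manipulation model of Kumar-Seppi \cite{KS}. Suppose that the market maker expects only type $1$ to trade, at a rate $\th\in[0,\si]$. The marginal gain of type $1$ from buying, at that rate, is then $g+(\pa_xu^1-c)\th$. By \eqref{small} this has the sign of $g$, whatever $\th$ is. So off the threshold $x=b(t)$, the only consistent expectation is $\th=\si^*$.
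\end{rem}

\subsection{Characterization of all weak equilibria}
For $\th=(\th^0,\th^1)\in\cA$, formula \eqref{JP} reads $P^\th_t=\pi(\ell_t)$, where
\begin{equation}
\label{ell}
\ell_0=\log\frac p{1-p},\qquad d\ell_t=\beta_tdB_t-\tfrac12\beta_t(\th^0_t+\th^1_t)dt,\qquad\beta:=\th^1-\th^0.
\end{equation}

\begin{prop}
\label{prop-rigid}
Let $f$ be given by \eqref{cost} with $\eta$ small enough. In every weak equilibrium, the value of type $i$ is $u^i(0,\ell_0)$ and, $dt\times d\dbP$-a.e.,
\begin{equation}
\label{strategy}
(\th^0_t,\th^1_t)=\big(0,\si^*(t,\ell_t)\big)\ \mbox{ for }t<1,\qquad\th^0_t=\th^1_t=-1\ \mbox{ for }t\ge1.
\end{equation}
\end{prop}

\begin{proof}
Let $(Y^i,Z^i,N^i)$ solve \eqref{Yforward} with $v=i$, $P=\pi(\ell)$, and $Y^i_2=0$. By \eqref{best}, $\th^i=\pa_zH(\hat Z^i)$. The process $Y^i$ is bounded, since it is a conditional expectation of the remaining gain under $\dbP^{\th^i}$. Pointwise statements below are meant $dt\times d\dbP$-a.e.

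Put $y_t:=\ell_t-b(t)$ for $t\le1$. The occupation times formula gives
\begin{equation}
\label{occupation}
\beta_t=0\quad\mbox{on }\{y_t=0\}\cup\{\ell_t=b(1)\}.
\end{equation}
Hence, by mollification and Lemma \ref{lem-u} (i), the It\^o formula holds for $u^i(t,\ell_t)$. Define
\[
R^i_t:=Y^i_t-u^i(t,\ell_t),\qquad\zeta^i_t:=Z^i_t-\beta_t\,\pa_xu^i(t,\ell_t).
\]
Then $R=(R^0,R^1)$ is bounded, $R_2=0$, and
\begin{equation}
\label{R}
\begin{gathered}
dR^i_t=-F^i_tdt+\zeta^i_tdB_t+dN^i_t,\\
F^i:=H(\hat Z^i)+\pa_tu^i+\tfrac12\beta^2\pa_{xx}u^i-\tfrac12\beta(\th^0+\th^1)\pa_xu^i.
\end{gathered}
\end{equation}
We prove $R\equiv0$ in four steps.

\medskip
\noindent{\bf Step 1.} On $[1,2]$ we have $\pa_zH(z)=(-1)\vee(z-2)\wedge1$. Since $\hat Z^i\le1+|Z^i|$,
\[
0\le\th^i+1\le|Z^i|\le|\zeta|+\tfrac14|\beta|,\qquad i=0,1.
\]
Thus $|\beta|\le\frac43|\zeta|$ and $|Z^i|\le\frac43|\zeta|$. Also $H(i-P)=P-i-\frac12=-\pa_tu^i$. It follows that $|F|\le C|\zeta|$. The It\^o formula for $|R|^2$ and Gronwall's inequality give $R=0$ and $\zeta=0$ on $[1,2]$. In particular $\th^0=\th^1=-1$ there.

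\medskip
\noindent{\bf Step 2.} We estimate $F$ on $[0,1)$. Let $E:=\{|\zeta|\le\kappa\}$. Outside $E$ we simply have $|F|\le C(1+|\zeta|)\le C|\zeta|$.

On $E$, we have $|Z^i|\le\kappa+\frac23<1$ by \eqref{small}, and so $|\hat Z^i-\alpha|<3$. The surcharge in \eqref{cost} then forces $\th^i\in[0,\si]$. Consequently $|\beta|\le\eta$ and $\hat Z^0\le2\kappa<\alpha$. This implies $\th^0=0$ and $H(\hat Z^0)=0$. Hence $\beta=\th^1$ maximizes $\th\mapsto(\hat Z^1-\alpha)\th-\frac12c\th^2$ over $[0,\si]$. The derivative of this function at $\beta$ is
\begin{equation}
\label{FOC}
g+\zeta^1+(\pa_xu^1-c)\beta.
\end{equation}
If $y<0$ and $\beta<\si$, then $g>0$ and \eqref{FOC} is nonpositive. If $y>0$ and $\beta>0$, then $g<0$ and \eqref{FOC} is nonnegative. If $y=0$, then $\beta=0=\si^*$ by \eqref{occupation}. Using \eqref{small} and then \eqref{kappa}, we conclude that on $E$,
\begin{equation}
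\label{switch}
\beta\ne\si^*\quad\Longrightarrow\quad|g|\le2|\zeta^1|,\quad|y|\le\tfrac12,\quad2\kappa|y|\le|\zeta^1|.
\end{equation}
Next, on $E$ we have $H(\hat Z^1)=\beta(g+\zeta^1+\beta\pa_xu^1)-\frac12c\beta^2$. So \eqref{PDE} gives
\begin{equation}
\label{Fexact}
\begin{aligned}
F^0&=\tfrac12\big(\beta^2-|\si^*|^2\big)\Gamma^0,\\
F^1&=\beta\zeta^1+(\beta-\si^*)g+\tfrac12\big(\beta^2-|\si^*|^2\big)\big(\Gamma^1+\pa_xu^1-c\big).
\end{aligned}
\end{equation}
Put $\nu:=\beta^2\1_{\{y>0\}}\1_E$. By \eqref{switch} and Lemma \ref{lem-u} (iii), we have $|F^i-\frac12\Gamma^i\nu|\le C|\zeta^1|$ on $E$, and $\Gamma^1\le-\gamma$ where $\nu>0$. Altogether, for some constant $C_1$,
\begin{gather}
|F|\le C(\nu+|\zeta|),\qquad F^1\le-\tfrac\gamma2\nu+C|\zeta|;\label{Fupper}\\
F^1\ge-C_1\nu-C|\zeta^1|\quad\mbox{on }E.\label{Flower}
\end{gather}
The term $\nu$ is not bounded by a multiple of $|\zeta|$, so the argument of Step 1 does not apply here.

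\medskip
\noindent{\bf Step 3.} Suppose $R_{t_1}=0$ for some $t_1\in(0,1]$, and let $I:=[(t_1-h)^+,t_1]$. It suffices to prove $R=0$ on $I$ for some $h>0$ independent of $t_1$. With suprema over $t\in I$, define
\begin{gather*}
\rho:=\sup_t\|R_t\|_\infty,\qquad\rho_-:=\sup_t\|(R^1_t)^-\|_\infty,\\
\bar\nu:=\sup_t\Big\|\dbE_t\int_t^{t_1}\nu_sds\Big\|_\infty,\qquad
\bar\zeta^2:=\sup_t\Big\|\dbE_t\int_t^{t_1}|\zeta_s|^2ds\Big\|_\infty.
\end{gather*}
Clearly $\bar\nu\le h$. From \eqref{R} and the It\^o formula for $|R|^2$,
\begin{equation}
\label{Rrep}
R_t=\dbE_t\int_t^{t_1}F_sds,\qquad\dbE_t\int_t^{t_1}|\zeta_s|^2ds\le2\rho\,\dbE_t\int_t^{t_1}|F_s|ds.
\end{equation}
With the first inequality in \eqref{Fupper}, this shows that $\bar\zeta<\infty$ and then that $\rho+\bar\zeta\le C(\bar\nu+\sqrt h\,\bar\zeta)$. So $\rho+\bar\zeta\le C\bar\nu$ for small $h$. The second inequality in \eqref{Fupper} and \eqref{Rrep} give
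\[
\tfrac\gamma2\bar\nu\le\rho_-+C\sqrt h\,\bar\zeta\le\rho_-+C\sqrt h\,\bar\nu.
\]
Hence, for small $h$,
\begin{equation}
\label{rho}
\rho\le Ch\qquad\mbox{and}\qquad\rho\le C\rho_-.
\end{equation}

\noindent{\bf Step 4.} Assume $\rho>0$. We show that $\rho_-\le Ch\rho$, which contradicts \eqref{rho} for small $h$. Fix a $C^2$ function $\Phi$, bounded together with its first two derivatives, such that
\begin{equation}
\label{Phi}
\Phi''\ge0\mbox{ on }(-\infty,0],\quad\Phi''\ge2C_1\mbox{ on }[0,1];\qquad\mbox{and require }\ \eta\sup|\Phi'|\le\tfrac\kappa2.
\end{equation}
The last requirement can be met because $C_1$ does not depend on $\eta$. Let $\lambda$ be a large constant chosen below, and put $\delta:=4\lambda\rho$. Once $\lambda$ is fixed, \eqref{rho} allows us to take $h$ so small that $\delta\le1$. On $I$ consider the bounded process
\[
U_t:=-R^1_t+\lambda|R_t|^2+\delta^2\Phi(y_t/\delta).
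\]
By the It\^o formula, $dU_t=D_tdt+\Xi_tdB_t$, plus stochastic integrals against $N^0$ and $N^1$, plus an increasing process. Here
\begin{align*}
\Xi&:=-\zeta^1+2\lambda R\cdot\zeta+\delta\Phi'\beta,\\
D&:=F^1-2\lambda R\cdot F+\lambda|\zeta|^2+\tfrac12\Phi''\beta^2-\delta\Phi'\big[1+\tfrac12\beta(\th^0+\th^1)\big],
\end{align*}
and $\Phi',\Phi''$ are evaluated at $y/\delta$. Note that $2\lambda|R|\le\delta/2$.

Outside $E$ we have $D\ge\lambda|\zeta|^2-C|\zeta|-C$, with $C$ independent of $\lambda$. Since $|\zeta|>\kappa$ there, we can fix $\lambda$ such that $D\ge0$ outside $E$.

On $E$, the choice of $\delta$ and \eqref{Phi} give $|\Xi+\zeta^1|\le\kappa\delta$. As $F$ is bounded on $E$, \eqref{Flower} yields
\[
D\ge\big(\tfrac12\Phi''\beta^2-C_1\nu\big)-C|\Xi|-C\delta.
\]
The term in parentheses is nonnegative if $y\le\delta$ or $\beta=0$. In the remaining case it is at least $-C$. In that case \eqref{switch} gives $|\zeta^1|\ge2\kappa\delta$, and hence $|\Xi|\ge\kappa\delta$. In all cases, therefore,
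\[
D\ge-C\delta-\frac{C_2}\delta|\Xi|
\]
for some constant $C_2$.

We now pass to the equivalent measure under which $B$ has the bounded drift $\frac{C_2}\delta\,{\rm sgn}(\Xi)$ on $I$. The processes $N^i$ are orthogonal to $B$, so they remain local martingales. Thus $U_t+C\delta t$ is a bounded submartingale on $I$ under the new measure. Since $R_{t_1}=0$, we obtain
\[
-R^1_t\le U_t+\delta^2\sup|\Phi|\le2\delta^2\sup|\Phi|+C\delta h,\qquad t\in I.
\]
By \eqref{rho} this gives $\rho_-\le C(\rho^2+h\rho)\le Ch\rho$, as claimed.

We have shown that $R\equiv0$, and hence $\zeta=0$. Then $Y^i_0=u^i(0,\ell_0)$, and \eqref{strategy} follows from Steps 1 and 2.
\end{proof}

\subsection{The sticky belief process}
We shall use the following result of Chitashvili \cite{Chi}, see also \cite{Warren,EP}.

\begin{thm}[Chitashvili]
\label{thm-sticky}
Let $W$ be a Brownian motion and $m\in(0,\infty)$. There is no nonnegative continuous process $X$, adapted to the augmented filtration of $W$, such that $X_0=0$ and
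\begin{equation}
\label{sticky}
dX_t=\1_{\{X_t>0\}}dW_t+m\1_{\{X_t=0\}}dt,\qquad t\ge0.
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm-none}]
Let $f$ be as in Proposition \ref{prop-rigid}. In every weak equilibrium,
\begin{equation}
\label{ellSDE}
d\ell_t=\si^*(t,\ell_t)dB_t-\tfrac12|\si^*(t,\ell_t)|^2dt,\qquad0\le t\le1.
\end{equation}

\noindent{\bf Step 1.} We prove (i). Suppose that an equilibrium exists, so that $\ell$ is $\dbF^B$-adapted. Put
\[
X_t:=\frac{b(t)-\ell_t}\eta,\qquad W_t:=-B_t+\Big(\frac1\eta+\frac\eta2\Big)t,\qquad0\le t\le\tfrac12.
\]
We have $X_0\ge0$ because $p\le\pi(L)$. Moreover $X$ increases on any interval where it is negative, so $X\ge0$. Since $\si=\eta$ on $[0,\frac12]$, equation \eqref{ellSDE} says that $X$ solves \eqref{sticky} on this interval with $m=1/\eta$. Under an equivalent measure $W$ is a Brownian motion, and it generates the same filtration as $B$.

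The first zero $\tau$ of $X$ satisfies $\tau\le\frac14$ with positive probability. Freeze a typical path of $W$ up to $\tau$ in this event. We get a solution of \eqref{sticky} on $[0,\frac14]$ which starts at $0$ and is adapted to the Brownian motion $W_{\tau+\cdot}-W_\tau$. Such a solution extends to $[0,\infty)$: after time $\frac14$, follow the increments of the Brownian motion until $0$ is reached, then apply the same functional to the shifted Brownian motion, and repeat. This contradicts Theorem \ref{thm-sticky}.

\medskip
\noindent{\bf Step 2.} We construct a weak equilibrium. Let
\[
\si^n(t,x):=\si(t)\big[0\vee n(b(t)-x)\wedge1\big].
\]
Let $\ell^n$ be the strong solution of \eqref{ellSDE} with $\si^n$ in place of $\si^*$, and put $\cM^n:=\int_0^\cdot\si^n(t,\ell^n_t)dB_t$. The laws of $(B,\cM^n,\langle\cM^n\rangle,\langle\cM^n,B\rangle)$ are tight. Under a limit law, and in the augmented canonical filtration, $B$ is a Brownian motion and $\cM$ is a continuous martingale whose brackets are the last two coordinates.

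Let $\ell:=\ell_0+\cM-\frac12\langle\cM\rangle$. Since $\si^n=\si^*$ outside $\{0<b(t)-x<1/n\}$, on the open set of times $\{\ell_t\ne b(t)\}$ we have
\[
d\langle\cM\rangle_t=|\si^*(t,\ell_t)|^2dt,\qquad d\langle\cM,B\rangle_t=\si^*(t,\ell_t)dt.
\]
On $\{\ell_t=b(t)\}$ both sides vanish, by the occupation times formula. Thus $\cM=\int\si^*dB$, and $\ell$ solves \eqref{ellSDE}.

Keep $\ell$ constant on $[1,2]$, and define $\th$ by \eqref{strategy}. Put $Y^i:=u^i(t,\ell_t)$ and $Z^i:=\beta\pa_xu^i$, so that $\zeta=0$. On $[0,1)$ we have $|\hat Z^i-\alpha|<3$ and $\hat Z^0<\alpha$, and \eqref{FOC} has the sign of $g$. Therefore $\th^i=\pa_zH(\hat Z^i)$, and $F^i=0$ by \eqref{Fexact}. The same two facts are immediate on $[1,2]$. So $(Y^i,Z^i,0)$ solves \eqref{Yforward} with $Y^i_2=0$. By \eqref{best}, $(\pi(\ell),\th)$ is a weak equilibrium. The uniqueness of the value is part of Proposition \ref{prop-rigid}.

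\medskip
\noindent{\bf Step 3.} It remains to show that this value is in $\dbV$. Repeat the last construction in the filtration $\dbF^B$, with $(\ell^n,\si^n)$ in place of $(\ell,\si^*)$. The price $\pi(\ell^n)$ is rational, and nothing changes outside $\{0<b(t)-\ell^n_t<1/n\}$. On this set $|g|+\si^2|\Gamma^i|\le C/n$ by Lemma \ref{lem-u} (iii). In particular \eqref{FOC} is of order $1/n$, and by concavity
\[
0\le H(\hat Z^i)-\hat Z^i\th^i+f(t,\th^i)\le C/n.
\]
Formula \eqref{Fexact} holds up to this error, so $|F^i|\le C/n$. The process $u^i(t,\ell^n_t)-\int_0^tF^i_sds$ has the form \eqref{Yforward}, and its terminal value is bounded by $C/n$. By \eqref{verify}, we obtain a $C/n$-equilibrium in which the value of type $i$ is within $C/n$ of $u^i(0,\ell_0)$.
\end{proof}

\begin{rem}
(i) By \cite[Theorem 3.2]{QZ}, the FBSDE of \cite{QZ} for this game has no solution with bounded forward component, although $\pa_zH$ is bounded and uniformly Lipschitz. So the smallness of $T$ in \cite[Theorem 4.1]{QZ} cannot be dropped, even for existence.

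(ii) The normalization \eqref{binary} is immaterial. Given $T>0$ and two asset values $v_0<v_1$, put $r:=T/2$. By Brownian scaling, Theorem \ref{thm-none} holds with the cost $(v_1-v_0)r^{-1/2}f(t/r,r^{1/2}\th)$ on $r^{-1/2}A$.

(iii) Private randomization by the insider does not restore existence. Given an $\dbF^B$-adapted price, \eqref{verify} remains true, with the same $(Y,Z)$, when $\th'$ depends on an independent random variable. So by \eqref{best} every best response is $\dbF^B$-adapted.

(iv) The cost \eqref{cost} depends on time, its curvature is tuned to the value function, and on $[1,2]$ it is not minimized at $\th=0$. We do not settle whether an equilibrium always exists for time independent costs, or for costs minimized at $0$. Nor do we prove that a weak equilibrium exists under Assumption \ref{assum} alone.
\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-simple}]
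We first approximate $H$ in the norm of the lemma by processes of the form
\begin{equation}
\label{cyl}
\sum_{j<m}G_j(B_{t_1},\dots,B_{t_j})\1_{[t_j,t_{j+1})},\qquad0=t_0<\dots<t_m=T,
\end{equation}
with $G_j$ bounded, continuous and $\dbH$-valued. To do so, replace $H$ on each interval of a fine uniform partition by its average over the preceding interval, and by $0$ on the first one. Approximate each average by an $\dbH$-valued variable $\sum_lG^l\1_{E_l}$ with finitely many values. Then approximate the vector $(\1_{E_l})_l$ by a continuous simplex valued function of finitely many past values of $B$, and refine the partition. All these operations stay in $\dbH$, which is closed and convex.

It is thus enough to treat \eqref{cyl}. Let $k_j:=\lfloor t_j/h\rfloor<n$. Then $\tau_{k_j}\to t_j$ in $L^2$, and so $B_{\tau_{k_j}}\to B_{t_j}$ in probability. Replacing every $t_j$ in \eqref{cyl} by $\tau_{k_j}$ gives $n$-simple processes which converge to \eqref{cyl}.
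\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-u}]
We take $\eta\le\frac12$ so small that $|(\si^2)'|\le1$. Let $O:=\{(t,x):0\le t<1,\ x<b(t)\}$, and
\[
\cD^0:=\pa_{xx}-\pa_x,\qquad\cD^1:=\pa_{xx},\qquad\cL^i:=\pa_t+\tfrac12\si^2\big[\pa_{xx}+(2i-1)\pa_x\big].
\]

\noindent{\bf Step 1.} We first construct the functions $q^i$ which will be equal to $\Gamma^i$ in $O$. They solve
\[
\cL^iq^i=i\si\pi''\ \mbox{ in }O,\qquad q^i(t,b(t))=0,\qquad q^i(1,x)=\cD^i\pi(x)\ \mbox{ for }x<b(1).
\]
Precisely, let $\xi_r:=x+\int_t^r\si\,dB+(i-\frac12)\int_t^r\si^2ds$, and let $\tau$ be the first time $r\in[t,1]$ with $\xi_r\ge b(r)$, with $\tau:=\infty$ if there is none. Define
\begin{equation}
\label{FK}
q^i(t,x):=\dbE\Big[\cD^i\pi(\xi_1)\1_{\{\tau>1\}}-i\int_t^{\tau\wedge1}\si(r)\pi''(\xi_r)dr\Big].
\end{equation}
In the variable $b(t)-x$, this is a Dirichlet problem on a half line with smooth coefficients, and it is uniformly parabolic away from $t=1$. By the linear theory \cite[Chapter IV]{LSU}, $q^i$ is a smooth solution on $\{t<1,\ x\le b(t)\}$. From \eqref{FK} we see that $|q^i|\le C(1\wedge e^x)$, and that $q^i(t,x)\to\cD^i\pi(x)$ as $t\uparrow1$ for $x<b(1)$.

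\medskip
\noindent{\bf Step 2.} Put $\varrho:=(b(t)-x)/\si^2(t)$ and $\gamma:=\frac18\min_{[1/2,\,L+2]}(-\pi'')>0$. We claim that, for small $\eta$,
\begin{equation}
\label{barrier}
|q^i|\le C\varrho,\qquad q^1\le-3\gamma\varrho\qquad\mbox{on }\Sigma:=\{t<1,\ 0\le\varrho\le1\}.
\end{equation}
Consider first $i=1$ and a point with $\varrho=1$. For $r\ge t$, the drift of $b(r)-\xi_r$ is at least $\frac12\ge\si^2(r)/(2\si^2(t))$. By the exponential martingale inequality,
\[
\dbP(\tau\le1)\le\dbP\Big(\sup_{r\in[t,1]}\Big[\int_t^r\si\,dB-\frac1{2\si^2(t)}\int_t^r\si^2ds\Big]\ge\si^2(t)\Big)\le e^{-1}.
\]
Moreover $x\in[\frac12,L+1]$ and $\dbE|\xi_1-x|\le C\eta$. So \eqref{FK} gives $q^1\le-4\gamma+C\eta\le-3\gamma$ on $\{\varrho=1\}$.

For a smooth function $\psi$, on $\Sigma$ we have
\[
\cL^i[\psi(\varrho)]=\si^{-2}\big[a\psi'+\tfrac12\psi''\big],\qquad a:=1-\varrho(\si^2)'-(i-\tfrac12)\si^2\in[\tfrac12,\tfrac52].
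\]
Hence $\cL^i[1-e^{-6\varrho}]\le-3e^{-6}$ and $\cL^1\varrho\ge\frac12\eta^{-2}$. For large $C$ and small $\eta$, the bounded functions
\[
C(1-e^{-6\varrho})\pm q^i\qquad\mbox{and}\qquad-q^1-3\gamma\varrho
\]
are therefore supersolutions in $\Sigma$, for $\cL^i$ and $\cL^1$ respectively, and they are nonnegative on $\{\varrho=0\}\cup\{\varrho=1\}$. Since $\si(1)=0$ and $\xi_1\ne b(1)$ a.s., the process $(r,\xi_r)$ leaves $\Sigma$ before time $1$ almost surely. By optional stopping these functions are nonnegative on $\Sigma$. This proves \eqref{barrier}. In particular,
\begin{equation}
\label{flux}
\si^2|\pa_xq^i|\le C,\qquad\si^2\pa_xq^1\ge3\gamma\qquad\mbox{at }(t,b(t)),\ t<1.
\end{equation}

\noindent{\bf Step 3.} Define $G^i:=0$ outside $O$, and in $O$ let
\[
G^0:=\tfrac12\si^2q^0,\qquad G^1(t,x):=\si g+\tfrac12\si^2\Big[q^1(t,x)-\int_x^{b(t)}q^1(t,x')dx'\Big].
\]
These functions are continuous on $[0,1]\times\dbR$, with $|G^i|\le C\si$. A direct computation gives $\cD^iG^i=-\pa_tq^i$ in $O$. Set
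\[
u^i(t,x):=\pi(x)-i-\tfrac12+\int_t^1G^i(r,x)dr.
\]
For $t<t'<1$, the function $x\mapsto\int_t^{t'}G^i(r,x)dr$ is $C^1$ and piecewise $C^2$, because $G^i$ vanishes on the line $x=b(r)$. Its image under $\cD^i$ is
\[
\begin{cases}
q^i(t,x)-q^i(t',x),&x<b(t),\\
-q^i(t',x)-\pa_xG^i(x-L,x),&b(t)<x<b(t'),\\
0,&x>b(t'),
\end{cases}
\]
where $\pa_xG^i$ is taken from inside $O$. By \eqref{flux} this is bounded uniformly in $t'$. Letting $t'\uparrow1$, we obtain in the sense of distributions in $x$,
\begin{equation}
\label{Gamma}
\Gamma^i(t,x)=\cD^iu^i(t,x)=\begin{cases}
q^i(t,x),&x<b(t),\\
\big[i\si\pi'-\frac12\si^2\pa_xq^i\big](x-L,x),&b(t)<x<b(1),\\
\cD^i\pi(x),&x>b(1).
\end{cases}
\end{equation}

We can now check the three properties. The function $\phi:=\int_t^1G^i(r,\cdot)dr$ satisfies $|\phi|\le C\eta$ and $|\cD^i\phi|\le C$. So $\phi'-(1-i)\phi$ is $C$-Lipschitz, and its mean over any interval of length $\sqrt\eta$ is bounded by $C\sqrt\eta$. This gives $|\phi'|\le C\sqrt\eta$, and then $|\phi''|\le C$. The derivative $\pa_xu^i$ is jointly continuous, because $u^i$ is continuous and $\pa_xu^i$ is uniformly Lipschitz in $x$. With $\pa_tu^i=-G^i$ and \eqref{Gamma}, this proves (i).

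In $O$ we have $\pa_xu^1-c=-\int_x^{b(t)}q^1dx'$. So \eqref{PDE} is just the identity $\pa_tu^i=-G^i$, which proves (ii).

Finally, the first part of (iii) follows from \eqref{barrier} and the boundedness of $q^i$. For the second part, \eqref{flux} and \eqref{Gamma} give $\Gamma^1\le\frac14\eta-\frac32\gamma\le-\gamma$ when $b(t)<x<b(1)$, and $\Gamma^1=\pi''\le-\gamma$ when $b(1)<x\le L+2$.
\end{proof}

\end{document}
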